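\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\ep}{\varepsilon_\pi}
\newcommand{\emu}{\varepsilon_\mu}
\DeclareMathOperator{\osc}{osc}

\title[Doubly Robust Bands for the Marginal Treatment Effect]{Doubly Robust Uniform Confidence Bands and Minimax Rates for the Marginal Treatment Effect under a Shape Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The marginal treatment effect (MTE) is a derivative with respect to the propensity score, and its usual estimators fail when that score is misspecified. We show that it nevertheless has a doubly robust uniform confidence band if it does not change sign, or if selection into each treatment arm is monotone. We assume bounded outcomes, H\"older smooth marginal responses, and a propensity score whose density is bounded above and below on an interval. The instruments may have any dimension, and other covariates are held fixed. If either the propensity score model or the outcome model is correct, the width of the band has the order that is optimal for a known score. More generally, we determine the minimax rate as a function of the uniform errors of the two fits, unless both errors are very small, and attain it without knowing them. The rate has up to four regimes. Under further regularity, including a slope condition when only the outcome model is correct, an analytic critical value gives asymptotically exact coverage. With a single outcome regression, double robustness is impossible near every smooth MTE that changes sign on the support of the score.
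\end{abstract}

\maketitle

\section{Introduction}

This paper shows that the marginal treatment effect can be estimated, with a uniform confidence band of optimal order, when the model for the propensity score is wrong. We work in the selection model of Heckman and Vytlacil (1999, 2005):
\begin{equation}\label{model}
Y=DY_1+(1-D)Y_0,\qquad D=\mathbf 1\{U\le \pi(\Z)\},\qquad (Y_0,Y_1,U)\perp \Z .
\end{equation}
Here $Y_0$ and $Y_1$ are potential outcomes, $U$ is uniform on $[0,1]$, and $\Z$ is a vector of instruments of any dimension. Other covariates are held fixed. The data are independent copies of $(Y,D,\Z)$. With $g_j(u)\equiv\E[Y_j|U=u]$, the marginal treatment effect (MTE) is
\[
g(u)\equiv g_1(u)-g_0(u)=\frac{d}{du}\,\E[Y|\pi(\Z)=u].
\]

Lee, Okui and Whang (2017) construct a doubly robust uniform band for a conditional average treatment effect. They fit one working model for the propensity score and one for the outcome. Their band is valid if either is correct, and it requires no smoothing in $\Z$. The last open problem in their paper is a uniform band for the MTE. Double robustness looks unlikely for that parameter. Under unconfoundedness the propensity score is a weight, which a correct outcome model makes unnecessary. For the MTE, the propensity score is the argument of the function being estimated.

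Our starting point is geometric. The points $(\E[D|\Z],\E[Y|\Z])$ all lie on one curve, whose slope is the MTE. The averages of $(D,Y)$ over a group of individuals estimate a convex combination of points on this curve. That combination is on the curve if the propensity score is constant in the group. If the curve is monotone, it is also on the curve when the outcome regression is constant in the group. We therefore group individuals by both fitted models and replace the fitted propensity score by the treated share of the group.

The curve is monotone when the MTE does not change sign. The argument also applies to each treatment arm separately, which covers an MTE of either sign provided that selection into each arm is monotone. Suppose that one of these restrictions holds, that outcomes are bounded, that $g_0$ and $g_1$ have H\"older smoothness $\beta\ge1$, and that $\pi(\Z)$ has a density bounded above and below on an interval inside $(0,1)$. Let $\ep$ and $\emu$ bound the uniform errors of the fitted propensity score and outcome regression, both obtained from an independent sample. Our main result (Theorems \ref{upper} and \ref{lower}) is that the minimax rate for $g$ in the uniform norm is
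\begin{equation}\label{rate}
\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+3}}
+\min\Big\{\ep^{\frac{2\beta}{\beta+1}},\ \big(\ep^{2-a}\emu^{a}\big)^{\frac{\beta}{\beta+1}},\ (\ep\emu)^{\frac{\beta}{\beta+2}},\ \emu^{\frac{\beta}{\beta+1}}\Big\},
\qquad a\equiv1-\frac1{\beta\wedge2}.
\end{equation}
The lower bound requires that at least one of the two errors be $(\log n/n)^{(\beta+1)/(2\beta+3)}$ or larger. One estimator attains \eqref{rate} for all $(\ep,\emu)$.

The first term of \eqref{rate} is the optimal rate when the propensity score is known. The second term is negligible if $\ep=O(n^{-1/4})$ or if $\emu=O(n^{-1/2})$, however poor the other fit is. This gives a doubly robust band whose width has the known-score order. No lower bound on the slope of the curve is needed. In particular, the result covers laws for which the outcome regression is flat over long stretches and neither fit reveals the propensity score there.

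There are two further results. Under additional regularity, including a nonzero slope when only the outcome model is correct, the analytic critical value of Lee, Okui and Whang gives asymptotically exact coverage (Theorem \ref{exact}). And some shape restriction is necessary: near any smooth MTE that changes sign on the support of the score, exact knowledge of $\E[Y|\Z]$ does not permit uniformly consistent estimation (Theorem \ref{impossible}).

The closest work on bands is Tsuda, Jin and Okui (2025), who give a uniform band for the MTE based on an estimated propensity score. That band, like the estimators of Carneiro and Lee (2009) and the general theory of Mammen, Rothe and Schienle (2012), needs the score to be consistent. So do the orthogonal moments of Sasaki and Ura (2023) for policy relevant effects. Tan (2006) and Ogburn, Rotnitzky and Robins (2015) give doubly robust estimators for a binary instrument. Kennedy, Lorch and Small (2019) do so for a curve indexed by the values of a scalar instrument. In those papers the robustness concerns confounding of a low-dimensional instrument. Here the difficulty is the unknown map from the instruments to the probability of treatment. We know of no earlier doubly robust estimator for this problem.

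Minimax theory that uses only the errors of the fits is due to Balakrishnan, Kennedy and Wasserman (2023). For linear functionals, Jin and Syrgkanis (2025) show that the optimal bias is the product of the two errors, sometimes with the square of one added. The rate \eqref{rate} has neither form.

Several of our tools are borrowed. Fitting a relation through group means goes back to Wald (1940), and splitting the sample to Angrist and Krueger (1995). Conditioning on both a propensity score and an outcome score is used under unconfoundedness by Hu, Follmann and Qin (2012), Antonelli et al.\ (2018) and Bonvini et al.\ (2024); see also the calibration method of van der Laan, Luedtke and Carone (2024). The lower bounds hide a variable in an irregular function of $\Z$, as in Robins and Ritov (1997).

Section \ref{sec:est} defines the estimator and Section \ref{sec:band} describes the band. Section \ref{sec:theory} states the formal results, and Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

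\section{Doubly Robust Estimation of the Marginal Treatment Effect}\label{sec:est}

From now on $\pi$ also denotes the random variable $\pi(\Z)$. Define three curves:
\[
m_*(p)\equiv\int_0^p g_1+\int_p^1 g_0,\qquad
m_1(p)\equiv\frac1p\int_0^p g_1,\qquad
m_0(p)\equiv\frac1{1-p}\int_p^1 g_0 .
\]
By \eqref{model}, $\E[Y|\Z]=m_*(\pi)$ and $\E[Y|\Z,D=j]=m_j(\pi)$ for $j=0,1$. Moreover,
\begin{equation}\label{mte}
g(u)=m_*'(u)=m_1(u)-m_0(u)+u\,m_1'(u)+(1-u)\,m_0'(u).
\end{equation}
The researcher has a fitted propensity score $\hat\pi(\cdot)$ and chooses one of two cases.
\begin{itemize}
\item[(S)] \emph{One sign.} The curve $m_*$ is monotone on $(0,1)$. The outcome model is a fit $\hat\mu_*$ of $\E[Y|\Z]$.
\item[(M)] \emph{Monotone selection.} The curves $m_0$ and $m_1$ are monotone on $(0,1)$. The outcome model consists of fits $\hat\mu_j$ of $\E[Y|\Z,D=j]$, $j=0,1$.
\end{itemize}
Monotonicity is weak and its direction need not be known. Case (S) follows from the monotone treatment response of Manski (1997). Case (M) holds if $g_0$ and $g_1$ are each monotone, a restriction of the kind used by Mogstad, Santos and Torgovitsky (2018). Its working models are the same as those of Lee, Okui and Whang.

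We estimate one curve at a time. Let $(m,\hat\mu,\omega,e(p))$ stand for any of
\[
(m_*,\hat\mu_*,1,1),\qquad (m_1,\hat\mu_1,D,p),\qquad (m_0,\hat\mu_0,1-D,1-p).
\]
In each case $e$ is affine, $\E[\omega|\Z]=e(\pi)$ and $\E[\omega Y|\Z]=e(\pi)m(\pi)$.

\begin{lem}[Double robustness]\label{ident}
Let $\mathbf T\equiv(\hat\pi(\Z),\hat\mu(\Z))$ and $\bar p\equiv\E[D|\mathbf T]$, with $0<\pi<1$. Suppose either that $\hat\pi(\Z)=\pi$, or that $\hat\mu(\Z)=m(\pi)$ and $m$ is monotone. Then $\E[\omega\{Y-m(\bar p)\}|\mathbf T]=0$.
\end{lem}

The lemma does not say that $\bar p=\pi$. It says that the regression on $\bar p$ lies on the correct curve.

\subsection{Estimation of the score}

We treat the fits as fixed and divide a sample of size $2n$ into two halves. Let $N\equiv\lceil n^{1/4}\rceil$. Cut the values of $\hat\pi$ into $N$ consecutive \emph{bins}, each containing $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ observations of the first half. Do the same for $\hat\mu$. Ties are broken by an independent uniform variable, which we regard as part of $\Z$.

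A \emph{cell} is the intersection of a $\hat\pi$-bin and a $\hat\mu$-bin. It is \emph{retained} if it contains at least $\sqrt n/\log^3 n$ observations of the first half, and is discarded otherwise. For a retained cell $A$, let $\hat w_A$ be its share of the first half, and let $\hat p_A$ be the fraction of those observations that are treated. An observation of the second half that falls in $A$ is given the score $\hat p_i\equiv\hat p_A$. Observations in discarded cells contribute zero to the kernel sums below, and sums over $A$ run over retained cells.

\subsection{Local polynomial estimation of $g$}

Let $K$ be an infinitely differentiable probability density that is positive exactly on $(-1,1)$. Put $q\equiv\lceil\beta\rceil$ and $\rr(x)\equiv(1,x,\dots,x^q)^\top$, with derivative $\dot\rr$. For a point $u$ and a bandwidth $h$, write $x_i\equiv(\hat p_i-u)/h$, $x_A\equiv(\hat p_A-u)/h$ and
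\[
\Gamma(u)\equiv\frac1h\sum_A\hat w_A K(x_A)\rr(x_A)\rr(x_A)^\top .
\]
Let $\hat f(u)$ be the upper left entry of $\Gamma(u)$. Given a small constant $\tau>0$, call $u$ \emph{regular} if all eigenvalues of $\Gamma(u)$ lie in $[\tau,1/\tau]$.

At a regular point, let $\hat\theta=(\hat\theta_0,\dots,\hat\theta_q)^\top$ solve the linear equations
\begin{equation}\label{iv}
\sum_i K(x_i)\rr(x_i)\Big[\omega_i\{Y_i-\theta^\top\rr(x_i)\}-e(\hat p_i)(D_i-\hat p_i)\frac{\theta^\top\dot\rr(x_i)}{h}\Big]=0,
\end{equation}
where the sum is over the second half. If the system is singular, put $\hat\theta=0$. Set $\hat m(u)\equiv\hat\theta_0$ and $\hat m'(u)\equiv\hat\theta_1/h$.

At an irregular point, set $\hat m'(u)\equiv0$. Let $v$ be a point nearest to $u$ with $\hat f(v)\ge\tau$, and let $\hat m(u)$ be the average of the $Y_i$ with weights $\omega_iK((\hat p_i-v)/h)$, or zero if this is undefined.

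The estimator $\hat g_h$ is obtained from the first expression in \eqref{mte} in case (S), and from the second in case (M).

\subsection{The role of the first stage}

The last term in \eqref{iv} is the usual correction for a generated regressor (Newey, 1994). Because of it, sampling error in $\hat p_A$ has only a second-order effect. The remaining bias is the distance from the mean of a cell to the curve, which Lemma \ref{bias} bounds in four ways. These bounds give the four terms in \eqref{rate}.

A second difficulty is that the scores $\hat p_A$ may leave gaps in the support of $\pi$. Lemma \ref{flat} shows that a gap can occur only where the curve is nearly flat. This is why zero is an accurate estimate of the slope at an irregular point.

\section{An Informal Description of the Confidence Band}\label{sec:band}

Let $\I$ be a compact interval of length $|\I|>0$ in the support of $\pi$. Put $\Omega\equiv\int K\rr\rr^\top$, and let $\Phi(x)$ be the second entry of $\Omega^{-1}\rr(x)K(x)$. This is the equivalent kernel for the slope.

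\begin{algorithm}
A band of level $1-\alpha$ is obtained as follows.
\begin{enumerate}
\item Form the cells and compute $\hat g_h$ with $h=n^{-\eta}$, where $1/(2\beta+3)<\eta<1/4$.
\item Let $\hat\sigma^2(u)$ be the sample variance of $Y_i-\hat g_h(u)D_i$ in the second half, with weights $K(x_i)$. Put
\[
\hat s^2(u)\equiv\frac{\hat\sigma^2(u)\int\Phi^2}{nh^3\hat f(u)}.
\]
In case (M), the cells of either arm may be used in this step.
\item With $\lambda\equiv\int(\Phi')^2/\int\Phi^2$, and with $2\pi$ denoting the numerical constant, put
\[
c(1-\alpha)\equiv\Big(2\log\frac{|\I|\sqrt\lambda}{2\pi h}-2\log\log\big[(1-\alpha)^{-1/2}\big]\Big)^{1/2}.
\]
\item Report $\hat g_h(u)\pm c(1-\alpha)\hat s(u)$ for $u\in\I$.
\end{enumerate}
\end{algorithm}

The critical value is the one of Lee, Okui and Whang, computed for the kernel $\Phi$. When only the outcome model is correct, we justify this band under the condition that the curves have nonzero slope. Without that condition we use the conservative band \eqref{honest} below.

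\begin{rem}
The fits enter only through their ranks. It is therefore enough that a fit be accurate after an unknown strictly increasing transformation.
\end{rem}

\section{Asymptotic Theory}\label{sec:theory}

Let $H^\beta(L)$ be the class of functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, the last being H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$. Write $\|\cdot\|_\I$ for the uniform norm on $\I$.

\begin{assum}\label{A}
Let $\beta\ge1$ and $L\ge4$.
\begin{enumerate}
\item Model \eqref{model} holds, and $Y_0,Y_1\in[0,1]$.
\item The functions $g_0$ and $g_1$ belong to $H^\beta(L)$ on $[0,1]$.
\item The variable $\pi$ has a density $f$ that lies in $[1/L,L]$ on a closed interval $J$ and vanishes elsewhere, where $\I\subset J\subset[1/L,1-1/L]$.
\item The restriction in the chosen case, (S) or (M), holds.
\item For numbers $\ep,\emu\in[0,1]$, almost surely $|\hat\pi(\Z)-\pi|\le\ep$, and $|\hat\mu(\Z)-m(\pi)|\le\emu$ for each curve used.
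\end{enumerate}
\end{assum}

The interval $J$ need not be known. Nothing is assumed about the dimension of $\Z$ or the smoothness of $\pi(\cdot)$. For a fit with values in $[0,1]$, an error bound equal to one is no restriction. Put $\gamma\equiv\beta\wedge2$, $a\equiv1-1/\gamma$, $h_n\equiv(\log n/n)^{1/(2\beta+3)}$ and
\begin{equation}\label{delta}
\delta\equiv\delta(\ep,\emu)\equiv\min\Big\{\ep^{\frac2{\beta+1}},\ \big(\ep^{2-a}\emu^a\big)^{\frac1{\beta+1}},\ (\ep\emu)^{\frac1{\beta+2}},\ \emu^{\frac1{\beta+1}}\Big\},
\end{equation}
with $0^0=1$. Then \eqref{rate} equals $h_n^\beta+\delta^\beta$. Let $\mathcal H\equiv\{h_n,2h_n,4h_n,\dots\}\cap(0,|\I|]$.

\begin{thm}\label{upper}
There are constants $\tau,C_0,C_1,C_2,n_0$, depending only on $\beta,L,|\I|$ and $K$, with the following property. Under Assumption \ref{A} and for $n\ge n_0$, with probability at least $1-1/n$,
\begin{equation}\label{simul}
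\|\hat g_h-g\|_\I\le C_1h^\beta\quad\text{for every }h\in\mathcal H\text{ with }h\ge C_0\delta .
\end{equation}
Moreover, there is an estimator $\hat g$, which does not use $\ep$ or $\emu$, such that $\|\hat g-g\|_\I\le C_2(h_n^\beta+\delta^\beta)$ on the same event.
\end{thm}

It follows that the band
\begin{equation}\label{honest}
\hat g_{h_n}(u)\pm C_1\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+3)},\qquad u\in\I,
\end{equation}
covers $g$ with probability at least $1-1/n$, uniformly over all laws and fits in Assumption \ref{A} with $C_0\delta\le h_n$. If the fits come from an independent sample, this inequality holds with probability tending to one when $\ep=O_p(n^{-1/4})$ \emph{or} $\emu=O_p(n^{-1/2})$. A correct parametric model that is Lipschitz in its parameter, uniformly in $\Z$, meets the requirement with any $\sqrt n$-consistent estimator.

The constant $C_1$ is a worst-case constant, which we have not tried to optimize. The band of Section \ref{sec:band} does not use it.

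\begin{thm}\label{exact}
Fix a law satisfying Assumption \ref{A}(1)--(3). Suppose that $\I$ is in the interior of $J$, that $f$ is Lipschitz on $J$, and that $\sigma^2(u)\equiv\mathrm{Var}(Y-g(u)D\,|\,\pi=u)$ is positive on $J$. Let the fits come from an independent sample, with uniform errors $\ep$ and $\emu$. Suppose that at least one of the following holds:
\begin{itemize}
\item[(a)] $\ep=O_p(n^{-1/4})$;
\item[(b)] $\emu=O_p(n^{-1/2})$, and $m'$ has no zero on $J$ for each curve used.
\end{itemize}
Let $h=n^{-\eta}$ with $1/(2\beta+3)<\eta<1/4$, and put $\zeta\equiv Y-m_*(\pi)-g(\pi)(D-\pi)$. Then, uniformly in $u\in\I$,
\begin{equation}\label{linear}
\hat g_h(u)-g(u)=\frac1{nh^2f(u)}\sum_{i=1}^n\Phi\Big(\frac{\pi_i-u}h\Big)\zeta_i+O_p\Big(\frac1{\sqrt{nh^3}\,\log n}\Big),
\end{equation}
where the sum is over the whole second half. The probability that the band of Section \ref{sec:band} covers $g$ on all of $\I$ tends to $1-\alpha$.
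\end{thm}

The leading term of \eqref{linear} involves neither fit. Thus the first-order distribution is the same whichever model is correct, and the wrong model causes no first-order loss of precision. In the band of Lee, Okui and Whang, by contrast, the variance depends on the limit of the wrong model.

\subsection{Optimality and necessity}

In the next two theorems $J=\I=[1/4,3/4]$. An estimator may use the data, the fitted functions and the error bounds.

\begin{thm}\label{lower}
In each of the cases \textup{(S)} and \textup{(M)} there are $c>0$ and $n_0$, depending only on $\beta$, such that for $n\ge n_0$ and all $\ep,\emu\in[0,1]$ with $\ep\vee\emu\ge h_n^{\beta+1}$,
\[
\inf_{\tilde g}\ \sup\ \Prob\big(\|\tilde g-g\|_\I\ge c(h_n^\beta+\delta^\beta)\big)\ge\frac13 .
\]
The supremum is over laws and fits that satisfy Assumption \ref{A} with $\Z\in\mathbb R^2$.
\end{thm}

Taking $(\ep,\emu)=(0,1)$ shows that the order of the width in \eqref{honest} cannot be improved when the propensity score is known.

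\begin{rem}
Write $\emu=\ep^t$ with $0<\ep<1$. For $\beta>2$, the four terms of \eqref{delta} are the smallest in turn, with changes at $t=1$, $t=1+4/\beta$ and $t=\beta+1$. For $\beta\le2$ the third term is redundant. When $\beta=2$, the rate is
\[
(\log n/n)^{2/7}+\min\big\{\ep^{4/3},\ \ep\emu^{1/3},\ \emu^{2/3}\big\}.
\]
In the middle regime, the two fits together give a polynomially smaller second term than either does alone.
\end{rem}

\begin{thm}\label{impossible}
Let $g_0,g_1:[0,1]\to(0,1)$ be infinitely differentiable, and let $\hat\pi$ be constant. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $g$ takes both signs on $J$, and the estimator is given $\E[Y|\Z]$ exactly;
\item[(b)] $g_0$ is constant, $m_1$ is not monotone on $J$, and the estimator is given $\E[Y|\Z,D=j]$ exactly for $j=0,1$.
\end{itemize}
Fix $l\ge1$ and a neighborhood of $(g_0,g_1)$ in the $C^l$ norm. There is $c>0$ such that, for every $n$, every estimator has error at least $c$ in $\|\cdot\|_\I$ with probability at least $1/3$ under some law that satisfies Assumption \ref{A}(1) and (3) and has its response functions in that neighborhood.
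\end{thm}

\begin{rem}\label{cov}
Covariates with finitely many values can be handled cell by cell. Unrestricted covariates that also affect the outcomes cannot. Suppose that \eqref{model} holds only conditionally on a continuous covariate, with no smoothness in it. Then no estimator of $\E[Y_1-Y_0|U=\cdot\,]$ is uniformly consistent, even if every conditional MTE is positive and $\E[Y|\Z]$ and the law of $\Z$ are known. The proof is at the end of the appendix.
\end{rem}

\section{Conclusion}\label{sec:conc}

Under a sign restriction or monotone selection, a correct outcome model can replace a correct propensity score model in the estimation of the MTE, with no loss of rate. We have found the optimal rate when both models are approximate, and have shown that double robustness fails if the shape restriction is simply removed.

Several questions remain. We measure the errors of the fits in the uniform norm, and we have not determined the rate for mean square errors. Empirical work usually lets covariates enter the outcome equations additively, and a doubly robust treatment of that model would also have to estimate their coefficients. Finally, the sizes of the cells were chosen for the proofs, and we have not studied performance in finite samples.

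\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{ident}]
The conditional expectation equals $\E[e(\pi)\{m(\pi)-m(\bar p)\}|\mathbf T]$, and $\bar p=\E[\pi|\mathbf T]$. In the first case $\bar p=\pi$. In the second case, given $\mathbf T$, the variable $\pi$ lies in one level set of $m$. That set is an interval, so it contains $\bar p$.
\end{proof}

We next prove Theorem \ref{upper}. We write $\lesssim$ and $O(\cdot)$ for bounds whose constants depend only on $\beta,L,|\I|$ and $K$, and we take $n$ large. Put $\nu\equiv n^{-1/4}\log^2n$. Then $\nu=o(h_n)$ and $\nu^2=o(h_n^{\beta+1})$. Since
\[
\delta(\ep\vee\nu,\emu\vee\nu^2)\le\delta(\ep,\emu)\vee\nu^{2/(\beta+1)},
\]
we may assume that $\ep\ge\nu$ and $\emu\ge\nu^2$.

Fix one of the curves used. On $J^+\equiv[1/(2L),1-1/(2L)]$ it is monotone and belongs to $H^{\beta+1}(C)$ for a constant $C$. In particular $m'$ is Lipschitz there. Let $\osc(m,I)$ denote the oscillation of $m$ on an interval $I$.

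We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Section 5). For a class of sets of bounded VC dimension, it gives, with probability at least $1-n^{-2}$,
\[
|\Prob_n(E)-\Prob(E)|\lesssim\sqrt{\Prob(E)\log n/n}+\log n/n\quad\text{for all $E$ in the class.}
\]
Apply it, on the first half, to intersections of an interval in the $\hat\pi$-order with an interval in the $\hat\mu$-order, and to their intersections with $\{D=1\}$. Write $p_A\equiv\E[\pi|A]$. We obtain
\begin{equation}\label{first}
\begin{aligned}
&1/(2N)\le\Prob(B)\le2/N &&\text{for every bin }B,\\
&\Prob(A)\le2/(\sqrt n\log^3n) &&\text{for every discarded cell }A,\\
&|\hat w_A/\Prob(A)-1|+|\hat p_A-p_A|\lesssim\nu &&\text{for every retained cell }A.
\end{aligned}
\end{equation}
We condition on a first half for which \eqref{first} holds. All $\hat p_A$ then lie in $J^+$. For a bin or a retained cell $E$, let $I_E\subset J$ be the smallest closed interval that contains $\pi$ almost surely on $E$. Note that $p_A\in I_A$.

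\begin{lem}\label{bins}
Every $\hat\pi$-bin has $|I_B|\le5\ep$. Every $\hat\mu$-bin has either $|I_B|\le2\nu$ or $\osc(m,I_B)\lesssim\emu$.
\end{lem}

\begin{proof}
Let the $\hat\mu$-bin $B$ have cut points $s\le s'$, possibly infinite, and put
\[
I_0\equiv\{p\in J:s+\emu<m(p)<s'-\emu\}.
\]
This is an interval, and $\{\pi\in I_0\}\subset B$ almost surely. Hence $I_0\subset I_B$ and $|I_0|\le2L/N\le\nu$. On $I_B\setminus I_0$, the values of $m$ are within $\emu$ of $s$ or of $s'$. Monotonicity therefore gives
\[
\int_{I_B\setminus I_0}|m'|\le4\emu .
\]
The same argument with the identity in place of $m$ shows that a $\hat\pi$-bin has $|I_B|\le4\ep+\nu\le5\ep$.

If the $\hat\mu$-bin has $|I_B|>2\nu$, choose an interval $Q$ of length $2\nu$ with $I_0\subset Q\subset I_B$. The set $Q\setminus I_0$ has measure at least $\nu$, so it contains a point where $|m'|\le4\emu/\nu$. Thus $|m'|\lesssim\emu/\nu+\nu$ on $Q$, and $\int_{I_0}|m'|\lesssim\emu+\nu^2\lesssim\emu$.
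\end{proof}

Define the bias of a cell and the local mass by
\[
b_A\equiv\E[e(\pi)\{m(\pi)-m(p_A)\}|A],\qquad M(u)\equiv\sum_A\Prob(A)K(x_A).
\]
The next lemma is the main step.

\begin{lem}\label{bias}
If $h_n\vee\delta\le h\le1$, then for every $u\in\mathbb R$,
\[
\sum_A\Prob(A)K(x_A)|b_A|\lesssim h^{\beta+1}\{M(u)+h\}.
\]
\end{lem}

\begin{proof}
Changing the sign of $m$ if necessary, assume that $m'\ge0$. For a cell $A$, write $d\equiv|I_A|$ and $\kappa\equiv\osc(m,I_A)\lesssim d$. Since $e$ is affine,
\[
b_A=e(p_A)\E[m(\pi)-m(p_A)-m'(p_A)(\pi-p_A)|A]+e'\,\E[(\pi-p_A)\{m(\pi)-m(p_A)\}|A].
\]
This identity and the definition of $b_A$ give
\begin{equation}\label{basic}
|b_A|\le\kappa,\qquad |b_A|\le d\,\osc(m',I_A)+d\kappa\lesssim d^2 .
\end{equation}

\emph{Step 1: a bound for each cell.} We claim that
\begin{equation}\label{cell}
|b_A|\lesssim d^{2-a}\kappa^a .
\end{equation}
For $\gamma=1$ this is \eqref{basic}, so let $\gamma>1$. If $\kappa<d^{\gamma+1}$, then $|b_A|\le\kappa^a\kappa^{1/\gamma}\le\kappa^ad^{2-a}$.

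Suppose that $\kappa\ge d^{\gamma+1}$. For $p\in J$ and $|t|\le1/(2L)$,
\[
0\le m'(p+t)\le m'(p)+m''(p)t+O(|t|^\gamma).
\]
Taking $|t|$ to be a small multiple of $m'(p)^{1/\gamma}$, or letting $t\to0$ if $m'(p)=0$, gives $|m''(p)|\lesssim m'(p)^a$. This is the inequality of Glaeser (1963). There is a point of $I_A$ where $m'\le\kappa/d$. Expanding around it,
\[
\osc(m',I_A)\lesssim(\kappa/d)^ad+d^\gamma\lesssim d^{1-a}\kappa^a,
\]
because $d^\gamma=d^{1-a}(d^{\gamma+1})^a$. Also $d\kappa\lesssim d^{2-a}\kappa^a$. Now \eqref{basic} gives \eqref{cell}.

Cells with $d\le2\nu$ have $|b_A|\lesssim\nu^2\le h^{\beta+1}$, and we ignore them from here on. By Lemma \ref{bins}, the other cells have $d\le5\ep$ and $\kappa\lesssim\emu$. Hence
\[
|b_A|\lesssim\min\{\ep^2,\ \ep^{2-a}\emu^a,\ \emu\}.
\]
This proves the lemma if the minimum is at most $h^{\beta+1}$. Otherwise, $h\ge\delta$ forces
\begin{equation}\label{prod}
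\ep\emu\le h^{\beta+2},\qquad\emu>h^{\beta+1},\qquad\text{and so}\qquad\ep<h .
\end{equation}

\emph{Step 2: an average bound under \eqref{prod}.} The cells with $K(x_A)>0$ have $I_A\subset Q\equiv J\cap[u-7h,u+7h]$. It suffices to show that the expectation of $|b_A|$ over the individuals in these cells, that is, $\sum\Prob(A)|b_A|$, is $O(h^{\beta+2})$.

Let $R$ be a Taylor polynomial of $m'$, of degree at most $q-1$, with $|m'-R|\lesssim h^\beta$ on $Q$. Let $\mathcal N$ be the set of real numbers within $10q\ep$ of a complex zero of $R$ or of $R'$. A polynomial that vanishes identically contributes no zeros. The measure of $\mathcal N$ is $O(\ep)$. Since $|b_A|\lesssim\emu$ and $f\le L$, individuals with $\pi\in\mathcal N$ contribute $O(\ep\emu)$.

Consider an individual in $A$ with $\pi=p\notin\mathcal N$. Every point of $I_A$ is within $5\ep$ of $p$. By factoring the polynomials, we see that $|R|$ and $|R'|$ stay within a factor of two of their values at $p$ throughout $I_A$. Therefore
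\[
d\,|R(p)|\lesssim\kappa+dh^\beta\lesssim\kappa_1\equiv\emu+\ep h^\beta,
\qquad \osc(m',I_A)\lesssim d\,|R'(p)|+h^\beta .
\]
By \eqref{basic} and \eqref{prod},
\[
|b_A|\lesssim|R'(p)|\min\Big\{\ep,\frac{\kappa_1}{|R(p)|}\Big\}^2+h^{\beta+1}.
\]
The second term contributes $O(h^{\beta+2})$. The first vanishes if $R$ is constant. Otherwise $R$ takes each value at most $q$ times, and the substitution $y=R(p)$ gives
\[
\int_Q|R'(p)|\min\Big\{\ep,\frac{\kappa_1}{|R(p)|}\Big\}^2dp
\le q\int_{\mathbb R}\min\Big\{\ep,\frac{\kappa_1}{|y|}\Big\}^2dy=4q\,\ep\kappa_1 .
\]
By \eqref{prod}, $\ep\kappa_1\le2h^{\beta+2}$.
\end{proof}

\begin{lem}\label{flat}
There are constants $\tau\in(0,1/6]$ and $C_0\ge1$ such that the following holds for $h_n\vee C_0\delta\le h\le|\I|$. If $u\in J$ is irregular, then $|m'|\lesssim h^\beta$ on $J\cap[u-3h,u+3h]$.
\end{lem}

\begin{proof}
Let $c_1\in(0,1]$. Call $u$ \emph{resolved} if, for at least one of the two fits, every bin $B$ for which $I_B$ meets $[u-2h,u+2h]$ has $|I_B|\le c_1h$. We first show that resolved points are regular.

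The bins in question have total probability $O(h)$. By \eqref{first} there are $O(hN)$ of them. Each contains at most $N$ cells, so their discarded cells have total probability $O(h/\log^3n)$. In their retained cells, $|\hat p_A-\pi|\le c_1h+O(\nu)$. These bins contain every individual with $|\pi-u|\le h$ or $|\hat p_A-u|\le h$. Since $K\rr\rr^\top$ is Lipschitz,
\begin{equation}\label{gram}
\Gamma(u)=\int K(x)\rr(x)\rr(x)^\top f(u+hx)\,dx+O\Big(c_1+\frac\nu h+\frac1{\log^3n}\Big).
\end{equation}
The interval $J$ contains $[u,u+h/2]$ or $[u-h/2,u]$. Thus the eigenvalues of the integral are bounded above and away from zero. Fix $c_1$ small, and then $\tau$. With these choices resolved points are regular. Put $C_0\equiv5/c_1$.

Because $2+a\beta\le\beta+1$, we have $\delta(t,t^{\beta+1})=t$ for $t\le1$. As $\delta$ is nondecreasing in its arguments,
\begin{equation}\label{dich}
\delta\ge\min\{\ep,\emu^{1/(\beta+1)}\}.
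\end{equation}
Let $u$ be irregular, and hence unresolved. Lemma \ref{bins} gives $\ep>h/C_0\ge\delta$, so $\emu\le h^{\beta+1}$ by \eqref{dich}. Also, some $\hat\mu$-bin has $I_B$ meeting $[u-2h,u+2h]$ and $|I_B|>c_1h>2\nu$. By Lemma \ref{bins}, $m$ has oscillation $O(h^{\beta+1})$ on a subinterval of $J\cap[u-3h,u+3h]$ of length $c_1h$. The same is true of its Taylor polynomial of degree $q$ at $u$. After rescaling, equivalence of norms on polynomials shows that the derivative of this polynomial is $O(h^\beta)$ on $[u-3h,u+3h]$. That derivative differs from $m'$ by $O(h^\beta)$ on $J\cap[u-3h,u+3h]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Now let $\Prob_n$ denote the average over the second half. With conditional probability at least $1-n^{-2}$,
\begin{equation}\label{conc}
\big|(\Prob_n-\E)[K(x)x^lW]\big|\lesssim\{M(u)+h\}\sqrt{\frac{\log n}{nh}}
\end{equation}
for all $h\in\mathcal H$, $u\in[-1,2]$, $0\le l\le2q$ and $W\in\{\omega,\ \omega Y,\ e(\hat p)(D-\hat p)\}$. Indeed, the summands are bounded, have second moment $O(M(u))$, and are $O(1/h)$-Lipschitz in $u$. So \eqref{conc} follows from Bernstein's inequality on a grid of mesh $n^{-2}$. For $h\ge h_n$, the square root in \eqref{conc} is at most $h^{\beta+1}$. Fix $h\in\mathcal H$ with $h\ge C_0\delta$, and $u\in\I$.

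\emph{Regular points.} Here $M(u)\lesssim h$. The matrix of the system \eqref{iv}, divided by $nh$, is
\[
\hat G\equiv h^{-1}\Prob_n\big[K(x)\rr(x)\{\omega\rr(x)+e(\hat p)(D-\hat p)\dot\rr(x)/h\}^\top\big].
\]
By \eqref{first} and \eqref{conc},
\begin{equation}\label{G}
\hat G=\frac1h\sum_A\Prob(A)e(p_A)K(x_A)\rr(x_A)\rr(x_A)^\top+O\Big(\frac\nu h+\sqrt{\frac{\log n}{nh^3}}\Big).
\end{equation}
The first term is at least $\Gamma(u)/(2L)$ as a quadratic form, and the remainder tends to zero. Hence $\|\hat G^{-1}\|\lesssim1$.

Let $\theta_l\equiv h^lm^{(l)}(u)/l!$, so that $P(p)\equiv\theta^\top\rr((p-u)/h)$ is the Taylor polynomial of $m$ at $u$. Then
\begin{equation}\label{score}
\hat G(\hat\theta-\theta)=h^{-1}\Prob_n[K(x)\rr(x)\xi],\qquad
\xi\equiv\omega\{Y-P(\hat p)\}-e(\hat p)P'(\hat p)(D-\hat p).
\end{equation}
For a cell with $|x_A|\le1$, replacing $P$ by $m$ changes $\E[\xi|A]$ by $O(h^{\beta+1}+h^\beta\nu)$. Therefore
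\begin{equation}\label{mean}
\begin{aligned}
\E[\xi|A]&=b_A+e(p_A)\{m(p_A)-m(\hat p_A)\}-e(\hat p_A)m'(\hat p_A)(p_A-\hat p_A)+O(h^{\beta+1})\\
&=b_A+O(\nu^2+h^{\beta+1}).
\end{aligned}
\end{equation}
By Lemma \ref{bias}, the right side of the first equation in \eqref{score} has mean $O(h^{\beta+1})$. The numbers $\theta_0$ and $\theta_l/h$, $l\ge1$, are bounded, so \eqref{conc} gives the same bound for its deviation from the mean. Thus $|\hat m(u)-m(u)|\lesssim h^{\beta+1}$ and $|\hat m'(u)-m'(u)|\lesssim h^\beta$.

\emph{Irregular points.} Lemma \ref{flat} gives $|\hat m'(u)-m'(u)|\lesssim h^\beta$. The function $\hat f$ is continuous, vanishes outside $[-1,2]$, and has integral $\sum_A\hat w_A\ge1/2$. Since $\tau\le1/6$, the point $v$ in the definition of $\hat m(u)$ exists.

The point $u$ and all points strictly between $u$ and $v$ are irregular. Apply Lemma \ref{flat} to those that lie in $J$, and integrate $m'$. This gives $|m(p)-m(u)|\lesssim h^\beta$ for all $p\in J$ with $|p-v|\le2h$. In particular it holds for $p=p_A$ whenever $|\hat p_A-v|\le h$. For such cells,
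\[
\E[\omega\{Y-m(u)\}|A]=b_A+O(h^\beta),\qquad\E[\omega|A]\ge1/L .
\]
Since $M(v)\gtrsim h$, Lemma \ref{bias} and \eqref{conc} at $v$ yield $|\hat m(u)-m(u)|\lesssim h^\beta$.

At most two curves are used, so all the required events hold with probability at least $1-4n^{-2}$. Equation \eqref{mte} now gives \eqref{simul}.

\emph{Adaptation.} We intersect confidence intervals, following Lepski (1990) and Goldenshluger and Nemirovski (1997). For each $u$, start from $[-1,1]$ and intersect it with the intervals $\hat g_h(u)\pm C_1h^\beta$, $h\in\mathcal H$, in decreasing order of $h$. Stop before the first step that would make the intersection empty, and let $\hat g(u)$ be the midpoint of the result.

Let $h^*$ be the smallest element of $\mathcal H$ with $h^*\ge C_0\delta$. Under \eqref{simul}, both $g(u)$ and $\hat g(u)$ lie in the interval for $h^*$. As $h^*\le h_n\vee2C_0\delta$, the claim follows. If there is no such $h^*$, then $\delta\gtrsim1$ and the claim is trivial.
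\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}]
Constants may now depend on the law. With probability tending to one, $\ep\le\nu$ under (a) and $\emu\le\nu^2$ under (b). The proof of Lemma \ref{bins} uses monotonicity only for $\hat\mu$-bins, and only on $J$. In either case, it shows that all bins of one fit have $|I_B|\lesssim\nu$. Hence $|\hat p-\pi|\lesssim\nu$ in every retained cell, and $|b_A|\lesssim\nu^2$ by \eqref{basic}.

Since $\nu/h\to0$ at a polynomial rate, the argument for \eqref{gram} applies with $c_1=O(\nu/h)$. It shows that every $u\in\I$ is regular, and that the discarded probability with $|\pi-u|\le2h$ is $O(h/\log^3n)$. The bounds \eqref{conc}, \eqref{G} and \eqref{mean} remain valid for the present $h$. Thus, uniformly on $\I$,
\[
\hat G=e(u)f(u)\Omega+O_p(\log^{-3}n).
\]

Put $\zeta^\omega\equiv\omega\{Y-m(\pi)\}-e(\pi)m'(\pi)(D-\pi)$, which has mean zero given $\Z$. Consider the difference
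\[
K(x)\rr(x)\xi-(K\rr)\Big(\frac{\pi-u}h\Big)\zeta^\omega ,
\]
whose first term is zero in discarded cells. It is bounded. Its second moment is $O(h\{\log^{-3}n+(\nu/h)^2+h^{2\beta}\})=O(h/\log^3n)$. By \eqref{mean}, its mean is $O(h\{\nu^2+h^{\beta+1}\})$. Both $\nu^2\sqrt{nh}$ and $h^{\beta+1}\sqrt{nh}$ vanish at a polynomial rate. The difference is H\"older continuous in $u$, so Bernstein's inequality on a grid of polynomial size and \eqref{score} give
\[
\hat\theta-\theta=\frac{\Omega^{-1}}{h\,e(u)f(u)}\,\Prob_n\Big[(K\rr)\Big(\frac{\pi-u}h\Big)\zeta^\omega\Big]+O_p\Big(\frac1{\sqrt{nh}\log n}\Big)
=O_p\Big(\sqrt{\frac{\log n}{nh}}\Big)
\]
uniformly on $\I$. In case (S), $\zeta^\omega=\zeta$ and \eqref{linear} follows. In case (M), the errors in the levels are negligible, the factors $u$ and $1-u$ in \eqref{mte} cancel $e(u)$, and $\zeta^D+\zeta^{1-D}=\zeta$. This again gives \eqref{linear}.

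By \eqref{model}, the conditional means of $Y$, $Y^2$, $D$ and $DY$ given $\pi=p$ are Lipschitz in $p$, and hence so is $\sigma^2$. The same comparison of $\hat p$ with $\pi$ shows that $\hat f$ and $\hat\sigma^2$ have uniform errors $O_p(\log^{-3}n)$. Therefore $(\hat g_h-g)/\hat s$ differs by $O_p(1/\log n)$, uniformly on $\I$, from
\[
S_n(u)\equiv\Big\{nhf(u)\sigma^2(u)\int\Phi^2\Big\}^{-1/2}\sum_{i=1}^n\Phi\Big(\frac{\pi_i-u}h\Big)\zeta_i .
\]

Given the $\pi_i$, the $\zeta_i$ are independent, centered and bounded. Order them by $\pi_i$ and apply the Skorokhod embedding. By Kolmogorov's inequality, the stopping times are uniformly within $O_p(\sqrt n)$ of $\sum_{\pi_i\le t}\sigma^2(\pi_i)$. This sum is uniformly within $O_p(\sqrt n)$ of $n\int_0^t\sigma^2f$. The modulus of continuity of Brownian motion then gives, for a Brownian motion $\mathbb W$,
\[
\sup_t\Big|\sum_{\pi_i\le t}\zeta_i-\sqrt n\int_0^t\sigma\sqrt f\,d\mathbb W\Big|=O_p(n^{1/4}\sqrt{\log n}).
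\]
Integrate by parts and use that $\sigma\sqrt f$ is Lipschitz on $J$. We find that $S_n(u)$ is uniformly within $O_p(\{n^{-1/4}h^{-1/2}+h\}\sqrt{\log n})$ of
\[
\Big(h\int\Phi^2\Big)^{-1/2}\int\Phi\Big(\frac{t-u}h\Big)d\mathbb W(t).
\]

As a function of $u/h$, this is a stationary Gaussian process $X$ with unit variance, a smooth covariance of compact support, and second spectral moment $\lambda$. For such a process, $\Prob(\sup_{[0,T]}|X|\le c)\to e^{-2t}$ whenever $T\to\infty$ and $T\sqrt\lambda\,e^{-c^2/2}/(2\pi)\to t$ (Bickel and Rosenblatt, 1973; Leadbetter, Lindgren and Rootz\'en, 1983, Chapter 11). With $T=|\I|/h$ and $c=c(1-\alpha)$, the limit is $1-\alpha$. Changing $c$ by $o(1/\sqrt{\log n})$ does not affect it, and all the approximation errors above are of that order.
\end{proof}

For the lower bounds we construct models whose conditioning vector is $(T,H)$, where $T$ is real and $H$ is uniform on $[0,1]$ and independent of $T$. The fits are functions of $T$. By a conditional quantile transform, any joint law of $(T,\pi)$ can be produced in this way.

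\begin{lem}\label{hide}
Suppose that two such models have the same fits and the same law of $(T,D,Y)$, and that their MTEs are at distance $2c$ in $\|\cdot\|_\I$. Then every estimator has error at least $c$ with probability at least $1/3$ under some law with $\Z=(T,V)\in\mathbb R^2$. That law is one of the two models, with $H$ an unknown function of $V$.
\end{lem}

\begin{proof}
Let $V$ be uniform on $(0,1)$ and independent of $T$. For an integer $k$ and $s\in[0,1]^k$, let $H$ be the fractional part of $kV+s_{\lceil kV\rceil}$. Generate the remaining variables from $(T,H)$ as in the model. For every $s$, the variable $H$ is uniform. So the MTE, the law of $\pi$ and the errors of the fits are unchanged.

Now draw $s$ uniformly. With probability at least $1-2n^2/k$, the $2n$ integers $\lceil kV_i\rceil$ are distinct. Given such $V_i$, the $H_i$ are independent and uniform. Hence the mixture laws of the data under the two models are within $2n^2/k$ in total variation. For large $k$, every test between them has an error probability above $1/3$ under one of the two. Apply this to the test that chooses the MTE nearer to the estimate.
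\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Take $e(p)=1$ in case (S) and $e(p)=p$ in case (M). Let $k$ be a nondecreasing function on $[0,1]$ with $k(0)=0$ and sufficiently small $H^{\beta+1}$ norm. Use binary outcomes with $g_0=1/2$ and $g_1=1/2+(ek)'$. Then $g=(ek)'$, and $1/2+k$ is the curve $m_*$ in case (S) and $m_1$ in case (M). In case (M) we take $\hat\mu_0=m_0=1/2$. Parts (1), (2) and (4) of Assumption \ref{A} hold. Also
\begin{equation}\label{affine}
\Prob(D=1,Y=1|\Z)=\frac\pi2+e(\pi)k(\pi),\qquad\Prob(D=0,Y=1|\Z)=\frac{1-\pi}2 .
\end{equation}
So the law of $(D,Y)$ given $\Z$ is affine in $(\pi,e(\pi)k(\pi))$. Its four probabilities are bounded away from zero.

Let $T$ be uniform on $J$, and take $\hat\pi=T$. Fix a smooth function $\psi$ with $0\le\psi\le1=\psi(0)$ and support in $(-1/4,1/4)$. It suffices to prove the bounds of order $\delta^\beta$ and $h_n^\beta$ separately.

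\emph{Step 1: choice of scales.} Assume that $\delta>0$, and put $\Delta\equiv\ep\wedge\delta$. We claim that there are $\rho\in(0,1]$ and $\ell\in[\delta,1]$ with
\begin{equation}\label{scales}
\rho\,\ell^{\gamma-1}\Delta^2=\delta^{\beta+1},\qquad\rho\,\ell^\gamma\Delta\le\emu .
\end{equation}
Let $s\equiv\delta^{\beta+1}/\Delta^2$. The first term of \eqref{delta} and $\beta\ge1$ give $s\le1$.

If $s\le\delta^{\gamma-1}$, take $\ell=\delta$ and $\rho=s/\delta^{\gamma-1}$. Then $\rho\ell^\gamma\Delta=\delta^{\beta+2}/\Delta$. This is at most $\emu$, by the third term of \eqref{delta} if $\Delta=\ep$ and by the fourth if $\Delta=\delta$.

If $s>\delta^{\gamma-1}$, then $\gamma>1$ and $\Delta=\ep$. Take $\rho=1$ and $\ell=s^{1/(\gamma-1)}$. Then $\ell^\gamma\Delta=(\delta^{\beta+1}\ep^{a-2})^{1/a}$, which is at most $\emu$ by the second term of \eqref{delta}.

\emph{Step 2: two models with the same law of $(T,D,Y)$.} If $\beta\ge2$, let $\chi(y)\equiv(1+y)^2$. If $\beta<2$, let $\chi$ be a smooth nonnegative function of compact support that equals $(1+y)^2$ on $[-1/2,1/2]$. For small constants $c_1,c_2>0$, define
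\[
k'(p)\equiv c_1\rho\,\ell^\gamma\chi\Big(\frac{p-1/2}{\ell}\Big),\qquad k(0)\equiv0,\qquad
v(t)\equiv c_2\Delta\,\psi\Big(\frac{t-1/2}\delta\Big).
\]
The $H^{\beta+1}$ norm of $k$ is $O(c_1)$. Since $\Delta\le\delta$, we have $|v'|\le1/2$. The maps $t\mapsto t\pm v(t)$ therefore preserve $Q\equiv[1/2-\delta/4,1/2+\delta/4]\subset J$, and they are the identity outside it. On $Q$, the function $k$ is a cubic polynomial.

The first model has curve $1/2+k$ and $\pi=T\pm v(T)$, with a fair sign determined by $H$. The density of $\pi$ lies in $[4/3,4]$ on $J$. The second model has $\pi=T$ and curve $1/2+\tilde k$, where $\tilde k=k$ outside $Q$ and, on $Q$,
\[
\tilde k(t)\equiv\frac{(ek)(t+v(t))+(ek)(t-v(t))}{2e(t)}
=k+v^2\Big\{\frac{k''}2+\frac{e'}e\Big(k'+\frac{k'''v^2}6\Big)\Big\}.
\]
By \eqref{affine}, the two models give the same law of $(T,D,Y)$.

Put $x\equiv(t-1/2)/\delta$ and $y\equiv x\delta/\ell$. By \eqref{scales},
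\[
\tilde k(t)-k(t)=c_1c_2^2\,\delta^{\beta+1}\,\psi(x)^2\Big[1+y+\frac{e'}{e(t)}\Big\{\ell(1+y)^2+\frac{c_2^2\Delta^2\psi(x)^2}{3\ell}\Big\}\Big].
\]
The bracket is at least one at $x=0$. On $|x|\le1/4$, each of its derivatives in $x$ is bounded uniformly in $\delta$, $\ell$ and $\Delta$. So $\tilde k-k$ has $H^{\beta+1}$ norm $O(c_1c_2^2)$, and $|\tilde k'-k'|\lesssim c_1c_2^2\delta^\beta$. On $Q$,
\[
k'\ge\tfrac12c_1\rho\,\ell^\gamma=\tfrac12c_1\ell\,\delta^{\beta+1}/\Delta^2\ge\tfrac12c_1\delta^\beta .
\]
Hence $\tilde k$ is nondecreasing when $c_2$ is small.

Take $\hat\mu=1/2+\tilde k(T)$. Both fits are exact in the second model. In the first, $|\hat\pi-\pi|\le\Delta\le\ep$. Moreover $\tilde k(T)$ lies between $k(T-v(T))$ and $k(T+v(T))$, so the error of $\hat\mu$ is at most $4c_1c_2\rho\ell^\gamma\Delta\le\emu$. Thus both models satisfy Assumption \ref{A}.

The function $e(\tilde k-k)$ rises from zero to at least $c_1c_2^2\delta^{\beta+1}/2$ over a distance $\delta/4$. The two MTEs therefore differ by at least $2c_1c_2^2\delta^\beta$ somewhere in $\I$. Lemma \ref{hide} gives the bound of order $\delta^\beta$.

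\emph{Step 3: the sampling term.} Write $h=h_n$ and $k_0(p)\equiv c_1p$, and take $\hat\mu=1/2+k_0(T)$. Choose points $t_l$, of order $1/h$ in number, such that the functions $v_l(t)\equiv c_3h^{\beta+1}\psi((t-t_l)/h)$ have disjoint supports in $J$.

If $\emu\ge h^{\beta+1}$, let model $l$ have $\pi=T$ and $k=k_0+v_l$. Otherwise $\ep\ge h^{\beta+1}$, and we let it have $\pi=T+v_l(T)$ and $k=k_0\circ(\mathrm{id}+v_l)^{-1}$. In the second construction $\hat\mu$ is exact, and
\[
k(p)-k_0(p)=-c_1c_3h^{\beta+1}\tilde\psi((p-t_l)/h),\qquad\tilde\psi\equiv\psi\circ(\mathrm{id}+c_3h^\beta\psi)^{-1}.
\]
The function $\tilde\psi$ has the same support and maximum as $\psi$, and each of its derivatives is bounded uniformly in $h$.

For small $c_3$, both families satisfy Assumption \ref{A}. In each family the MTEs are pairwise separated by a constant multiple of $h^\beta$. By \eqref{affine}, the Kullback--Leibler divergence between any two laws of the sample is $O(c_3^2nh^{2\beta+3})=O(c_3^2\log n)$. The logarithm of the number of models is of order $\log n$. For small $c_3$, Fano's inequality (Tsybakov, 2009, Chapter 2) completes the proof.
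\end{proof}

\begin{proof}[Proof of Theorem \ref{impossible}]
Use binary outcomes. Let $m=m_*$ under (a) and $m=m_1$ under (b). As $m$ is not monotone on $J$, there is an interval of values that it takes at least twice in the interior of $J$. By Sard's theorem one of these values is regular. So there are disjoint open intervals $Q_1,Q_2\subset J$ that $m$ maps diffeomorphically onto the same interval. Let $\psi\neq0$ be a smooth function with compact support in that interval, and put
\[
\vartheta(p)\equiv p+t\,\psi(m(p))\,|m'(p)|\,\{\mathbf 1_{Q_1}(p)-\mathbf 1_{Q_2}(p)\}.
\]
For small $t>0$, this is a smooth diffeomorphism of $[0,1]$ that preserves $Q_1$, $Q_2$ and $J$. It tends to the identity in every $C^l$ norm as $t\to0$.

In the first model, $\pi$ is uniform on $J$, the response functions are $(g_0,g_1)$, and $T=m(\pi)$. For every bounded function $F$, a change of variables on $Q_1$ and on $Q_2$ gives $\E[\{\vartheta(\pi)-\pi\}F(T)]=0$. Thus
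\begin{equation}\label{bary}
\E[\vartheta(\pi)|T]=\E[\pi|T].
\end{equation}
The second model has the same $T$, propensity score $\vartheta(\pi)$ and curve $\tilde m\equiv m\circ\vartheta^{-1}$. We obtain it as follows.

Under (a), take $\tilde g_j\equiv(g_j\circ\vartheta^{-1})(\vartheta^{-1})'$ for $j=0,1$. The conditional probabilities of $\{D=j,Y=1\}$ are then the same in both models. Under (b), take $\tilde g_0\equiv g_0$ and $\tilde g_1(p)\equiv\{p\,\tilde m(p)\}'$. The law of $Y$ given $(\Z,D)$ is then the same function of $(T,D)$ in both models.

In each case the supplied regression functions are functions of $T$ and are exact in both models. By \eqref{bary}, the laws of $(T,D,Y)$ agree. For small $t$, the pair $(\tilde g_0,\tilde g_1)$ has values in $(0,1)$ and lies in the given neighborhood, and the density of $\vartheta(\pi)$ lies in $[1,4]$ on $J$. The MTEs differ by $\{e(\tilde m-m)\}'$. This is not zero on $J$, because $\tilde m-m$ vanishes at the endpoints of $J$ but not throughout $Q_1$. Apply Lemma \ref{hide}.
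\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{cov}]
Let the instrument $T$ be uniform on $J=[1/4,3/4]$, and use \eqref{affine} with $e=1$. The first model has $\pi=T$ and $k(p)=p/8$. Let $v\ge0$ be smooth, with support inside $J$, a unique maximizer and $|v'|\le1/2$. Put $\vartheta_\pm\equiv\mathrm{id}\pm v$. In the second model, the covariate $H$ determines a fair sign, and we set $\pi=\vartheta_\pm(T)$ and $k_\pm=\vartheta_\pm^{-1}/8$.

Both models have positive conditional MTEs, the regression $\E[Y|\Z]=1/2+T/8$, and the same law of $(T,D,Y)$. Their average MTEs agree on $J$ only if $\vartheta_+^{-1}+\vartheta_-^{-1}=2\,\mathrm{id}$. That identity implies $v(t+2v(t))=v(t)$ for all $t$, which fails at the maximizer. The proof of Lemma \ref{hide} applies, with $V$ as the observed covariate.
\end{proof}

\end{document}
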